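# A Sketching Design and Tight Memory Bounds for Splitting Every Key Evenly Between Two Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed heavy key detection with LD-Sketch relies on remote sites dividing the traffic of every key evenly among workers. We ask how even this division can be when a site has $m$ bits of memory and must forward each item on arrival. We answer the question for two workers and a stream of $U$ unit-valued items that is fixed in advance. Each item may carry up to $s$ of $n$ possible keys. Let $V=Us\log(2s)/m$, and assume that $\max\{c_0\log^2 n,\ s\log 2s\}\le m\le n/5$ for a large constant $c_0$. The optimal root-mean-square imbalance of a key is $\Theta(\sqrt V)$ when $U\ge4m$. The optimal expected maximum imbalance over all keys is $\Theta(\sqrt{V\log m})$ when $U\ge m\log^2m$. Both are attained by a sketch that stores no keys, and the lower bounds hold for every algorithm. For deterministic sites and single-key items, the optimal imbalance is $\Theta(U\log n/m)$ when $c_0\log n\le m\le\min\{\sqrt n,U\}$.

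## 1. Introduction

LD-Sketch, due to Huang and Lee [11], detects heavy hitters and heavy changers in a distributed architecture. A remote site sends each item to one of $d$ workers associated with its key. A key is reported when all $d$ workers find it heavy against a scaled threshold. An uneven division of a key therefore causes false negatives.

Huang and Lee divide items by independent coin tosses. When they add a small table to each site, they restore evenness by cutting every outgoing item into $d$ pieces. This suggests a question: *how evenly can a site with small memory divide every key without cutting any item?* Two obstacles make it difficult.

- *Too many keys.* Alternating between the workers separately for each key is ideal, but it needs state for each key. Coin tosses need no state, but a key with $S$ items becomes unbalanced by about $\sqrt S$. This can hide a heavy change entirely.
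- *Several keys per item.* A packet may be monitored under its source, its destination and their prefixes. One forwarding decision must then balance all these keys.

With unlimited memory, this is the online Beck–Fiala problem of discrepancy theory. The best algorithms [1, 4, 12] keep at least one number for every key seen. We know of no earlier trade-off between memory and discrepancy for this problem. We obtain the following results for two workers and unit values, in the parameter ranges given in the abstract.

- We design a sketch whose imbalance has variance $O(Us\log(2s)/m)$ for every key. It spends $O(\log 2s)$ bits per bucket on average, whatever the stream length.
- We prove matching lower bounds, both for one key and for the maximum over all keys. In particular, the factor $\log 2s$ is necessary.
- We determine the deterministic trade-off for $s=1$. A certain guarantee of imbalance $\lambda$ costs $\Theta(U\log n/\lambda)$ bits, whereas root-mean-square imbalance $\lambda$ costs $\Theta(U/\lambda^2)$ bits.

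Section 2 defines the problem. Sections 3 and 4 give the sketch and the lower bounds. Section 5 treats deterministic sites, and Section 6 returns to heavy changer detection. Sections 7 and 8 discuss related work and open questions. Proofs are in the Appendix.

## 2. Problem Formulation

### *2.1. Even Splitting*

An *item* is a nonempty set of at most $s$ keys from $[n]$. A *splitter* reads a stream of at most $U$ items. When item $t$ arrives, the splitter outputs a sign $\varepsilon_t\in\{\pm1\}$ that selects one of two workers. Let $S(x)$ be the number of items containing key $x$. The *imbalance* $Z(x)$ is the sum of their signs, so the workers receive $(S(x)\pm Z(x))/2$ of these items.

The splitter keeps at most $m$ bits between items. It may compute and draw random values freely while handling an item. The stream does not depend on these values. Our lower bounds hold even if the splitter also has a free clock and a free read-only random string. Our algorithms use neither.

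Table 1 lists the main notation. Each $\Delta$ is taken for the best $m$-bit splitter on its worst stream. Logarithms are binary, and all implicit constants are absolute.

Table 1: Main notation.

| Notation | Meaning |
|---|---|
| $n,\ U,\ s,\ m$ | number of keys, number of items, keys per item, bits of memory |
| $V$ | $Us\log(2s)/m$ |
| $\Delta_2$ | optimal value of $\max_x(E[Z(x)^2])^{1/2}$ |
| $\Delta_\infty$ | optimal value of $E[\max_x\lvert Z(x)\rvert]$ |
| $\Delta_{\det}$ | optimal value of $\max_x\lvert Z(x)\rvert$ for deterministic splitters |

### *2.2. Existing Techniques*

A random variable $X$ is *$v$-subgaussian* if $E[e^{\theta X}]\le e^{v\theta^2/2}$ for all real $\theta$. The discrete Gaussian $\mathcal G(v)$ gives each integer $z$ probability proportional to $e^{-z^2/2v}$. It is $v$-subgaussian, because Poisson summation shows that $\sum_z e^{-(z-a)^2/2v}$ is largest at $a=0$.

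We use the following coupling of Aden-Ali.

**Lemma 1** ([1, Lemma 6]). *For $\ell=1,2,3$, let $p_\ell^+,p_\ell^-\in[0,1/3]$ satisfy $p_\ell^++p_\ell^-\ge1/3$. There are jointly distributed $\delta_1,\delta_2,\delta_3\in\{-1,0,1\}$ with $\Pr\{\delta_\ell=\pm1\}=p_\ell^\pm$ whose sum is always $1$ or $-1$.*

We also use two facts about independent uniform signs $\eta=(\eta_1,\dots,\eta_B)$ and vectors $t_1,\dots,t_J\in\mathbb R^B$.

- *Contraction* [13]. Applying a 1-Lipschitz function that fixes $0$ to all entries of all $t_j$ increases $E\max_j|\langle\eta,t_j\rangle|$ by a factor of at most 2.
- *Sudakov minoration* [16]. If the $t_j$ have pairwise Euclidean distances at least $a$ and entries bounded by $b$ in absolute value, then $E\max_j\langle\eta,t_j\rangle=\Omega(\min\{a\sqrt{\log J},\,a^2/b\})$.

### *2.3. Overview of the Approach*

Our sketch balances hash buckets while keeping the signs themselves subgaussian. A key's imbalance is then the imbalance of its bucket minus a random-looking sum over the colliding items.

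For the lower bounds, we cut a random stream into blocks and condition on the memory states between them. The blocks are then independent, so whatever the splitter forgets in one block cannot be corrected later.

## 3. Randomized Splitting

### *3.1. Data Structure*

Fix an integer $w\ge2$. The sketch has $r=\lceil\log w\rceil$ rows. Row $i$ has $w_i=\lceil w/i^2\rceil$ buckets and an independent 2-universal hash function $f_i$. Bucket $(i,j)$ holds three integers $z_1(i,j)$, $z_2(i,j)$ and $z_3(i,j)$.

The stream is cut into *blocks* of $w$ items, the last of which may be shorter. Algorithm 1 processes each block with fresh randomness.

**Algorithm 1** (one block).

1. Draw the hash functions and a uniform sign $\xi$. Draw each $z_\ell(i,j)$ independently from $\mathcal G(4si^2)$.
2. For each item $K$, let $Y=\{(i,f_i(x)):x\in K,\ 1\le i\le r\}$, and do the following.
   - Draw temporary values $g_1,g_2,g_3$ from $\mathcal G(2)$, and set
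   $$A_\ell=\frac{g_\ell}2+\sum_{(i,j)\in Y}\frac{z_\ell(i,j)}{4si^2},\qquad Q=\frac12+\sum_{(i,j)\in Y}\frac1{4si^2}.$$
   - Draw $\delta_1,\delta_2,\delta_3$ by Lemma 1 with $p_\ell^\pm=\frac13\min\{1,e^{\mp A_\ell-Q/2}\}$.
   - Add $\delta_\ell$ to $z_\ell(i,j)$ for every $\ell$ and every $(i,j)\in Y$.
   - Output $\xi(\delta_1+\delta_2+\delta_3)$.

Lemma 1 applies because $Q\le\frac12+\frac{\pi^2}{24}<1$. Indeed, either one of $p_\ell^\pm$ equals $1/3$, or their sum is $\frac23e^{-Q/2}\cosh A_\ell>1/3$.

Counters are stored in a variable-length code. If one of the three arrays would exceed the budget of Lemma 4, the block *overflows*. The arrays are then discarded, and the remaining items of the block receive the sign $\xi$. The *ideal run* is the run with no budget.

### *3.2. Analysis*

Consider a block $b$ and a key $x$. Let $S_b(x)$ count the items of the block that contain $x$. Let $C_i(x)$ count those that do not contain $x$ but touch bucket $(i,f_i(x))$. Define
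$$\kappa_b(x)=\min\Big\{S_b(x),\ \min_{1\le i\le r}\big(2si^2+C_i(x)\big)\Big\}.$$

Lemma 2 shows that each key benefits from its best row, although the splitter never learns which row that is.

**Lemma 2.** *Condition on the hash functions. In the ideal run, each array $z_\ell$ has its initial distribution after every item. The imbalance of $x$ within block $b$ is $72\kappa_b(x)$-subgaussian.*

Lemmas 3 and 4 bound the effects of collisions and overflows over $B\ge1$ blocks.

**Lemma 3.** *Let $\kappa(x)=\sum_b\kappa_b(x)$. Then $E[\kappa(x)]=O(sB)$ for every $x$, and $E[\max_x\kappa(x)]=O(s(B+\log^2w))$.*

**Lemma 4.** *With a budget of $O(w\log2s)$ bits per array, the actual and ideal runs satisfy $E\sum_x(Z(x)-Z^{\rm ideal}(x))^2=O(sB)$.*

### *3.3. Parameter Selection*

The hash functions and the position in the block take $O(\log w\log(nw))$ bits. If $m\ge c_0\log^2n$ for a large constant $c_0$, we can therefore choose $w=\Theta(m/\log2s)$.

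**Theorem 1.** *Let $m\ge c_0\log^2n$. With this choice of $w$, Algorithm 1 never keeps more than $m$ bits. Over any $B\ge1$ fixed blocks,*
$$\max_xE[Z(x)^2]=O(sB),\qquad E\big[\max_xZ(x)^2\big]=O\big(s(B+\log^2w)\log w\big).$$
*A stream of $U$ items has $B=\lceil U/w\rceil$ blocks.*

## 4. Lower Bounds

Throughout this section, $m\ge\max\{c_0,s\log2s\}$, $n\ge5m$ and $U\ge4m$. We use a random stream. By averaging, it suffices to prove the bounds for each fixed value of the splitter's random string. The splitter is then deterministic, and its transitions may depend on time.

### *4.1. Design of the Hard Streams*

Let $\alpha=10^{-5}$, and let $s_0$ be a large constant. Both streams below consist of independent blocks, and track $N$ *coordinates*.

**Single-key stream ($s<s_0$).** Set $N=4m$ and $L=1$. A block has $N$ items. Its $x$-th item is either key $x$ or a fixed dummy key, independently and with equal probability. Coordinate $x$ is $Z(x)$.

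**Multi-key stream ($s\ge s_0$).** Set $G=\lceil20m/(s\log2s)\rceil$ and $N=Gs$. Form $G$ groups, each with $s$ pairs of keys $(x^+,x^-)$. A *round* has one item for each group, which contains a uniformly chosen key from each pair of that group. A block has $L$ rounds, where $L$ is the power of two in $(\alpha s/2,\alpha s]$. Coordinate $x$ is $Z(x^+)-Z(x^-)$. For large $s_0$, we have $\log L-1\ge\frac12\log2s$, and hence
$$m\le N(\log L-1)/10.\tag{1}$$

In both cases, let $B$ be the number of whole blocks that fit in $U$ items. At most $5m$ keys are used, and
$$BL=\Theta(V),\qquad B=\Omega(U/m),\qquad\log N=\Theta(\log m).\tag{2}$$
For large $c_0$, we also have $N\ge\alpha^{-2}$.

Let $W$ be the $B\times N$ matrix whose row $W_b$ is the change of the coordinates during block $b$. The *transcript* is the list of memory states at the ends of the blocks. Draw a second stream from the conditional distribution given the transcript, independently of the first, and let $W'$ be its matrix. Set $M=W-W'$, and obtain $\bar M$ by clipping its entries to $[-14\sqrt L,14\sqrt L]$.

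Finally, set $k=\lfloor\min\{\alpha N,2^{\alpha B}\}\rfloor\ge1$. Let $\rho(\cdot)$ be the Frobenius distance to the set of matrices with at most $k$ distinct columns. A large $\rho(\bar M)$ means that the splitter has forgotten different things about many different coordinates.

### *4.2. Analysis*

For single-key items, a counting argument suffices.

**Lemma 5.** *For the single-key stream, $E[\rho(\bar M)^2]\ge\alpha BNL/2$.*

Lemma 6 is the source of the factor $\log2s$. To keep track of the coordinates through one block, a splitter must hold $\Omega(N)$ bits for each of about $\log L$ time scales.

**Lemma 6.** *Run one block of the multi-key stream from any fixed state. Let $T$ be the change of the coordinates, and let $\sigma$ be the final state. Then $E\|T-E[T\mid\sigma]\|^2\ge LN/100$.*

**Lemma 7.** *For the multi-key stream, $E[\rho(\bar M)^2]\ge\alpha BNL/2$.*

Lemma 8 turns these bounds into imbalance.

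**Lemma 8.** *If $E[\rho(\bar M)^2]\ge\alpha BNL/2$, then*
$$E\Big\|\sum_bW_b\Big\|_2^2=\Omega(BNL),\qquad E\Big\|\sum_bW_b\Big\|_\infty=\Omega\Big(\sqrt{BL\min\{B,\log N\}}\Big).$$

### *4.3. Resulting Bounds*

Each coordinate is an imbalance or a difference of two imbalances. Lemmas 5, 7 and 8, together with (2), therefore give Theorem 2 after averaging over streams and coordinates. Theorem 3 combines it with Theorem 1.

**Theorem 2.** *If $\max\{c_0,s\log2s\}\le m\le n/5$ and $U\ge4m$, then $\Delta_2=\Omega(\sqrt V)$ and $\Delta_\infty=\Omega(\sqrt{V\min\{U/m,\log m\}})$.*

**Theorem 3.** *If $\max\{c_0\log^2n,s\log2s\}\le m\le n/5$, then*
$$\Delta_2=\Theta\left(\sqrt{\frac{Us\log2s}{m}}\right)\quad\text{for }U\ge4m,$$
$$\Delta_\infty=\Theta\left(\sqrt{\frac{Us\log(2s)\log m}{m}}\right)\quad\text{for }U\ge m\log^2m.$$

Theorem 2 also applies to general online vector balancing. Take $s=\lfloor\sqrt m\rfloor$ and divide the indicator vector of each item by $\sqrt s$. For large $m$ and $U\ge m\log m$ vectors of norm at most one in $\mathbb R^{5m}$, every $m$-bit algorithm has worst-case expected discrepancy $\Omega(\sqrt{U/m}\,\log m)$.

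## 5. Deterministic Splitting

The local detection of LD-Sketch is designed never to miss a heavy key, so it is natural to want a splitter that never fails. Fixing the random string of such a splitter makes it deterministic. Theorem 4 gives the cost of this requirement.

**Theorem 4.** *If $s=1$ and $c_0\log n\le m\le\min\{\sqrt n,U\}$, then $\Delta_{\det}=\Theta(U\log n/m)$.*

Table 2 compares the options.

Table 2: Single-key items, in the ranges of Theorems 3 and 4.

| Method | Memory | Root-mean-square imbalance of the worst key |
|---|---|---|
| Independent coins [11] | none | $\sqrt U$ |
| Online vector balancing [1] | numbers for every key seen | $O(1)$ |
| Best deterministic splitter | $m$ bits | $\Theta(U\log n/m)$ |
| Algorithm 1 (optimal) | $m$ bits | $\Theta(\sqrt{U/m})$ |

## 6. Distributed Detection

Consider the scheme of [11] with $d=2$, $s=1$ and unit values. A *heavy changer* is a key whose count changes by at least $\phi$ between two epochs. For a fixed $0<\gamma<1$, each worker uses the threshold $(1-\gamma)\phi/2$, and both workers must report the key.

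Independent coins are not enough here. Suppose the only key has $\phi^2$ items in one epoch and $\phi^2+\phi$ in the next. As $\phi\to\infty$, a worker's change divided by $\phi$ tends to a normal variable with mean $1/2$ and variance $1/2$. The key is thus missed with probability bounded away from zero, even by exact workers. The exponentially small bound in [11, Lemma 10] consequently does not extend to heavy changers.

Now suppose that $p$ sites run Algorithm 1 independently, each with $m\ge c_0\log^2n$ bits, and restart in each epoch. If an epoch has at most $U$ items in total, it has at most $p+U/w$ blocks. Both workers see a change of at least $(1-\gamma)\phi/2$ whenever the key's imbalance is at most $\gamma\phi/2$ in both epochs. Assume that the workers have no local false negatives. Theorem 1 and Markov's inequality then give
$$\Pr\{\text{some heavy changer is missed}\}=O\left(\frac{(U/m+p+\log^2m)\log m}{\gamma^2\phi^2}\right).$$

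Our lower bounds concern even splitting itself. They do not exclude detection schemes that avoid it.

## 7. Related Work

**Online discrepancy.** The case $s=2$ is closely related to the carpool problem [2]. For $U$ vectors of norm at most one, Alweiss, Liu and Sawhney [5] obtain logarithmic discrepancy. Kulkarni, Reis and Rothvoss [12] obtain the optimal prefix bound $O(\sqrt{\log U})$. Altschuler and Tikhomirov [4] give sharper results for sparse vectors. These algorithms keep the whole running sum.

Our update step is Aden-Ali's triplet walk [1], which builds on the fixed-point walk of [14]. We run it on integer hash buckets. Giving each item a private coordinate, as our temporary values do, is an idea of Harshaw et al. [10]. Taking the best of several hashed rows comes from Count-Min [9].

**Load balancing.** Alon, Gurel-Gurevich and Lubetzky [3] and Benjamini and Makarychev [6] prove memory trade-offs for placing balls in bins from random choices. Nasir et al. [15] spread frequent keys over several workers. These works bound total loads, whereas we balance every key separately.

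**Streaming lower bounds.** Conditioning on a transcript and exchanging blocks is the standard rectangle argument of communication complexity. Gaining a logarithm by adding information over time scales appears in work on the coin problem [7] and on frequency moments [8]. Lemma 6 follows that idea, in a setting where the algorithm chooses the signs of the sum that it must track.

## 8. Conclusions

We have determined, up to constant factors and in the stated ranges, how evenly $m$ bits can split every key between two workers. We have not determined the optimal dependence on the number of workers or on unequal item values. Adaptively chosen streams also remain open, as does the maximum imbalance when $U<m\log^2m$. The results are theoretical, and the sketch has not been evaluated on traffic traces.

## Appendix: Proofs

### *Proof of Lemma 2*

We view the three arrays as stationary Metropolis walks. Imagine that all temporary values are drawn at the start of the block. Append them to $z_\ell$, with one coordinate for each item. Each extended $z_\ell$ starts with the product distribution $\pi=\prod_a\mathcal G(v_a)$. Here $v_a=4si^2$ for a bucket in row $i$, and $v_a=2$ for an item coordinate.

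Let $y_t$ be the indicator vector of the buckets touched by item $t$ together with its own coordinate. That coordinate is never read again, so we may regard the update as adding $\delta_\ell y_t$ to $z_\ell$. Given the three extended vectors,
$$\Pr\{\delta_\ell=\pm1\}=\tfrac13\min\{1,\pi(z_\ell\pm y_t)/\pi(z_\ell)\}.$$
The probability flow between $z$ and $z+y_t$ is $\frac13\min\{\pi(z),\pi(z+y_t)\}$ in each direction. Hence each walk keeps the distribution $\pi$.

We have $\sum_t\varepsilon_ty_t=\xi\sum_\ell(z_\ell^{\rm end}-z_\ell^{\rm start})$. This is a sum of six vectors, each with distribution $\pi$. By Hölder's inequality, its inner product with any fixed vector $u$ is $36\sum_av_au_a^2$-subgaussian.

Two choices of $u$ make this inner product equal to the imbalance of $x$ in the block. The first has a $1$ on each item containing $x$, and gives the parameter $72S_b(x)$. The second has a $1$ on bucket $(i,f_i(x))$ and a $-1$ on each of the $C_i(x)$ colliding items. It gives $72(2si^2+C_i(x))$. ∎

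### *Proof of Lemma 3*

We examine the first row with few collisions. Universality gives $E[C_i(x)]\le ws/w_i\le si^2$. Let $\Gamma_b(x)$ be the first $i$ with $C_i(x)\le16si^2$, and set it to $0$ if there is none. Markov's inequality and independence of the rows give
$$\Pr\{\Gamma_b(x)=j\}\le16^{1-j}\quad(j\ge1),\qquad\Pr\{\Gamma_b(x)=0\}\le16^{-r}\le w^{-4}.$$
Moreover,
$$\kappa_b(x)\le18s\,\Gamma_b(x)^2+w\,\mathbf 1\{\Gamma_b(x)=0\}.$$
The first claim follows.

Keys with $S(x)\le sB$ have $\kappa(x)\le sB$. There are at most $w$ other keys, since $\sum_xS(x)\le swB$. Their indicator terms, summed over all blocks, have total expectation at most $w\cdot B\cdot w\cdot w^{-4}\le B$.

For $\Gamma=\Gamma_b(x)$ we have $\Gamma^2/r\le\Gamma$. The inequality $e^y\le1+ye^y$ therefore gives
$$E[e^{\Gamma^2/r}]\le1+E[\Gamma^2e^\Gamma]/r\le e^{O(1/r)}.$$
The blocks are independent. By Jensen's inequality, the maximum of $\sum_b\Gamma_b(x)^2$ over at most $w$ keys has expectation at most $r\ln(we^{O(B/r)})=O(B+\log^2w)$. ∎

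### *Proof of Lemma 4*

We use stationarity to show that overflows are rare. An integer $z$ has a prefix code of length at most $2\log(1+|z|)+2$. Let $\Lambda$ be the code length of one array at a fixed time in the ideal run.

By Lemma 2, the counters of this array are independent, and $E|z|\le2i\sqrt s$ in row $i$. Since $w_i=O(w/i^2)$, there is a constant $c_1$ such that
$$E[2^{\Lambda/2}]\le\prod_{i=1}^r(2+4i\sqrt s)^{w_i}\le2^{c_1w\log2s}.$$
Set the budget to $2c_1w\log2s+2w$. By Markov's inequality and a union bound, a block overflows with probability at most $3(w+1)2^{-w}$.

Use the same randomness for both runs. Their imbalances in block $b$ differ by $\xi_bF_b(x)$, where the $F_b$ do not depend on the signs $\xi_b$. We have $|F_b(x)|\le2S_b(x)$, and $F_b=0$ unless the block overflows. Also, $\sum_xS_b(x)^2\le sw^2$. Thus
$$E\sum_x\Big(\sum_b\xi_bF_b(x)\Big)^2\le B\cdot3(w+1)2^{-w}\cdot4sw^2=O(sB).\qquad∎$$

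### *Proof of Theorem 1*

By Lemma 4, it suffices to treat the ideal run. Given all hash functions, the blocks are independent, so $Z(x)$ is $72\kappa(x)$-subgaussian. Lemma 3 now gives the first bound.

Let $\kappa^*=\max\{sB,\max_x\kappa(x)\}$. Then $\sum_x\kappa(x)\le swB\le w\kappa^*$. Keys with $\kappa(x)=0$ have no imbalance. For the other keys and $y\ge1$, we have, still conditionally,
$$\Pr\{Z(x)^2>144\kappa^*y\}\le2e^{-y\kappa^*/\kappa(x)}\le2e^{-y}\kappa(x)/\kappa^*.$$
These bounds sum to at most $2we^{-y}$. Hence the conditional expectation of $\max_xZ(x)^2$ is $O(\kappa^*\log w)$. Lemma 3 gives the second bound. ∎

### *Proof of Lemma 5*

We count the streams that make $\rho$ small. Encode the two streams as matrices $X,X'\in\{0,1\}^{B\times N}$ that record which keys occur. Then $\bar M=M$ and $M\equiv X+X'\pmod2$.

Partition the streams into classes by their transcripts. There are at most $2^{Bm}=2^{BN/4}$ classes. With probability at least $1-2^{-BN/4}$, the class of $X'$ therefore has at least $2^{BN/2}$ members. Given $X'$, the stream $X$ is uniform in this class.

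Suppose that $\rho(M)^2<\alpha BN$. Take a nearest matrix with at most $k$ distinct columns, and round its entries to integers. The result differs from $M$ in at most $4\alpha BN$ entries. With $H$ denoting binary entropy, the number of possible values of $M\bmod2$ is thus at most
$$2^{kB}\,k^N\,2^{H(4\alpha)BN}\le2^{(2\alpha+H(4\alpha))BN}\le2^{BN/4}.$$
Each value determines $X$ from $X'$. Hence $\Pr\{\rho(M)^2<\alpha BN\}\le2\cdot2^{-BN/4}\le1/2$. ∎

### *Proof of Lemma 6*

We show that a smaller error would require more than $m$ bits of information in one state.

Let $a_t\in\{\pm1\}^N$ be the uniform vector of key choices in round $t$. The change $u_t$ in that round is $a_t$ with each group multiplied by the sign of its item. Let $\sigma_t$ be the state after round $t$, and define
$$T_t=\sum_{j\le t}u_j,\qquad\mu_t=E[T_t\mid\sigma_t],\qquad R_t=T_t-\mu_t,\qquad e_t=E\|R_t\|^2.$$
Assume for a contradiction that $e_L<LN/100$.

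*Step 1: errors accumulate.* For $j<t$, the vector $R_t-R_j$ is a function of $(\sigma_j,a_{j+1},\dots,a_t)$. Given these variables, $R_j$ has mean zero. Hence
$$E\|R_t-R_j\|^2=e_t-e_j.\tag{3}$$
In particular, $e_t$ is nondecreasing.

*Step 2: signs cancel little within a block.* Let $P_j$ be a sum of $j\le L$ consecutive vectors $u_t$, each with a fixed coefficient $\pm1$. We claim that
$$0.9jN\le E\|P_j\|^2\le1.1jN.\tag{4}$$
Let $u_t$ be the last summand. The vector $a_t$ is independent of $P_{j-1}$. Writing a superscript $g$ for restriction to a group, we get
$$|E\langle P_{j-1},u_t\rangle|\le\sum_gE|\langle P_{j-1}^g,a_t^g\rangle|\le\sqrt{G\,E\|P_{j-1}\|^2}.$$
By induction, this is at most $\sqrt{2GLN}\le N\sqrt{2\alpha}\le N/20$. Since $\|u_t\|^2=N$, each summand adds between $0.9N$ and $1.1N$. This proves (4).

*Step 3: one time scale.* Fix $t\in(L/2,L]$ and $h\in\{1,2,4,\dots,L/4\}$. Let $A$ denote the inputs of rounds $(t-2h,t-h]$. Measuring information in nats, put
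$$I_{t,h}=I(\sigma_t;A\mid a_1,\dots,a_{t-2h}).$$
Let $P$ and $P'$ be the sums of $u_j$ over $(t-2h,t-h]$ and $(t-h,t]$. Set $Y=\mu_t-\mu_{t-2h}$ and
$$F=\frac{\langle Y,P\rangle}{2h}-\frac{\|Y\|^2}{8h}=\frac{4\|P\|^2-\|Y-2P\|^2}{8h}.$$

Given $a_1,\dots,a_{t-2h}$, the vector $Y$ is a function of $\sigma_t$, and $P$ is a function of $A$. Suppose that $A$ were drawn independently of $\sigma_t$. For each fixed choice of the $hG$ signs in $P$, the inequality $\cosh y\le e^{y^2/2}$ would give $E[e^F]\le1$. Summing over these choices would give $E[e^F]\le2^{hG}$ for the splitter's signs. The Donsker–Varadhan inequality therefore gives, under the true distribution,
$$I_{t,h}\ge E[F]-hG\ln2\ge E[F]-\alpha N.$$

Now $Y-2P=(P'-P)-(R_t-R_{t-2h})$. We apply $\|u-v\|^2\le\frac54\|u\|^2+5\|v\|^2$ with (3) and (4), and obtain
$$E\|Y-2P\|^2\le2.75hN+5(e_t-e_{t-2h}).$$
Since $4E\|P\|^2\ge3.6hN$, it follows that
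$$I_{t,h}\ge0.106N-\frac{5(e_t-e_{t-2h})}{8h}.$$

*Step 4: adding the scales.* Over $t\in(L/2,L]$, the average of $e_t-e_{t-2h}$ is at most $4he_L/L<hN/25$. The average of $I_{t,h}$ is thus at least $0.08N$ for each $h$.

For fixed $t$, the $\log L-1$ intervals $(t-2h,t-h]$ are disjoint. The chain rule gives $\sum_hI_{t,h}\le m\ln2$. Hence
$$m\ge0.08N(\log L-1)/\ln2>N(\log L-1)/10,$$
which contradicts (1). ∎

### *Proof of Lemma 7*

We show that $M$ has large Frobenius norm, and that neither clipping nor merging columns removes much of it.

The streams with a given transcript form a product set over the blocks. Given the transcript, block $b$ therefore has the same distribution as it has given only its initial and final states. The rows $W_b$ and $W_b'$ are conditionally independent copies. Lemma 6 gives $E\|M\|^2\ge BNL/50$.

The matrices with at most $k$ distinct columns form a union of at most $k^N$ subspaces, each of dimension at most $Bk$. Let $\Pi$ range over the orthogonal projections onto these subspaces. Define
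$$J_1(W)=\max_\Pi\|\Pi W\|,\qquad J_2(W)^2=\sum_{b,x}\big(|W_b(x)|-7\sqrt L\big)_+^2.$$
The triangle inequality gives
$$\|M\|\le\rho(\bar M)+J_1(W)+J_1(W')+J_2(W)+J_2(W').\tag{5}$$

There are $2^{BLG}\le2^{\alpha BN}$ ways to assign signs to all item positions. For a fixed assignment, let $\widetilde W$ be the resulting matrix. Its entries are independent sums of $L$ uniform signs. With $g$ a standard Gaussian matrix,
$$E\,e^{\|\Pi\widetilde W\|^2/4L}=E\,e^{\langle\Pi g,\widetilde W\rangle/\sqrt{2L}}\le E\,e^{\|\Pi g\|^2/4}\le2^{Bk/2}.$$
In the same way, each entry $y$ satisfies $E\,e^{y^2/4L}\le\sqrt2$. When $|y|\ge7\sqrt L$, we have $(|y|-7\sqrt L)^2\le y^2-49L$. Hence
$$E\,e^{J_2(\widetilde W)^2/4L}\le\big(1+\sqrt2\,e^{-49/4}\big)^{BN}\le e^{\alpha BN}.$$

The matrix $W$ always equals one of the matrices $\widetilde W$. Apply the bound $E\max_jX_j\le4L\ln\sum_jE\,e^{X_j/4L}$ over all assignments, and for $J_1$ also over all projections. Since $k\le\alpha N$ and $\log k\le\alpha B$, both $E[J_1(W)^2]$ and $E[J_2(W)^2]$ are at most $7\alpha BNL$.

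The matrix $W'$ has the same distribution as $W$. Minkowski's inequality in (5) yields
$$\big(E[\rho(\bar M)^2]\big)^{1/2}\ge\big(\sqrt{1/50}-4\sqrt{7\alpha}\big)\sqrt{BNL}\ge0.1\sqrt{BNL}.\qquad∎$$

### *Proof of Lemma 8*

We exchange blocks between the two streams. The streams with a given transcript form a product set. Given the transcript, all $2B$ blocks are therefore independent, and the two copies of each block have the same distribution.

Consequently, $\sum_bW_b-\sum_bW_b'$ has the same distribution as $\sum_b\eta_bM_b$, where the $\eta_b$ are independent uniform signs. This gives
$$4E\Big\|\sum_bW_b\Big\|_2^2\ge E\|M\|^2\ge E[\rho(\bar M)^2],$$
which is the first claim.

We always have $\rho(\bar M)^2\le196BNL$. Hence $\rho(\bar M)^2\ge\alpha BNL/4$ with probability at least $\alpha/784$. On this event, take a maximal set of columns of $\bar M$ with pairwise distances at least $a=\sqrt{\alpha BL/4}$. Every column is at distance less than $a$ from this set. The set must have more than $k$ members, since otherwise $\rho(\bar M)^2<Na^2$.

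We have $\log(k+1)=\Omega(\min\{B,\log N\})$, and the entries of $\bar M$ are bounded by $14\sqrt L$. Sudakov minoration gives, on this event,
$$E_\eta\Big\|\sum_b\eta_b\bar M_b\Big\|_\infty=\Omega\Big(\sqrt{BL\min\{B,\log N\}}\Big).$$
By contraction, the same bound holds for $M$. Finally, $E\|\sum_b\eta_bM_b\|_\infty\le2E\|\sum_bW_b\|_\infty$. ∎

### *Proof of Theorem 4*

For the upper bound, cut the stream into blocks of $\Theta(m/\log n)$ items, and store the current block. Within each block, alternate the signs of each key. A block adds at most one to any imbalance, and there are $O(U\log n/m)$ blocks.

For the lower bound, we remove occurrences of one key without changing the transcript. Let $\ell=\lceil20m/\log n\rceil$. Take $\ell$ disjoint sets of $n'=\lfloor n/\ell\rfloor$ keys each. For large $c_0$, the assumptions give $\ell\le U$ and $n'\ge n^{1/3}$, so $(n')^{\ell/2}\ge2^{2m+1}$.

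A *tuple* $\mathbf x=(x_1,\dots,x_\ell)$ has one key from each set. Consider the stream that repeats $\mathbf x$ for $B=\lfloor U/\ell\rfloor$ blocks. Let $\mathcal T_b(\mathbf x)$ be the set of tuples that, used as block $b$, lead from the same initial state to the same final state as $\mathbf x$. Call position $i$ *free* in block $b$ if some tuple in this set differs from $\mathbf x$ at position $i$.

For fixed $b$, there are at most $2^{2m}$ such sets, and $\mathbf x\in\mathcal T_b(\mathbf x)$. A set with fewer than $\ell/2$ free positions has at most $(n')^{\ell/2}$ members. Thus at most half of all tuples have fewer than $\ell/2$ free positions in block $b$. By averaging, some tuple $\mathbf x$ has a position $i$ that is free in at least $B/4$ blocks.

Each of these blocks can be replaced by one that omits $x_i$, with no effect on the signs in other blocks. Form one stream by replacing those in which $x_i$ received $-1$. Form another by replacing those in which it received $+1$. The two values of $Z(x_i)$ differ by at least $B/4$. One of them has absolute value at least $B/8=\Omega(U\log n/m)$. ∎
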